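# Distributed Scalar Quantization for Selection Functions: The Least Possible Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sink computes the maximum or median of $n$ separately quantized sources, quantizers designed for the function reduce the high-resolution distortion by a large factor. This gain is polynomial in $n$ at fixed rate and exponential in $n$ at variable rate. We ask how small it can be for an arbitrary *selection function*, that is, an arbitrary composition of maxima and minima. The sources are independent and uniform, the quantizers are companding scalar quantizers, and the high-resolution limit is taken first. A large number of sources alone guarantees only a bounded gain. If no source is selected with probability above $1/m$, the least gain is $\Theta(\ln^2 m)$ at fixed rate and $m^{\Theta(1)}$ at variable rate. If the same bound holds conditionally on the selected value, the least fixed-rate gain is still $\Theta(\ln^2 m)$, but the least variable-rate gain is $\exp\{(\frac1{12}+o(1))\ln^3 m\}$. This case includes every selection function that treats $m$ sources symmetrically, and a cyclically symmetric function attains both orders. The main tool is a dimension-free inequality between the two tails of the selected value.

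## I. Introduction

Suppose that each of $n$ sensors quantizes its own reading, and that a sink wants just one of the readings, chosen by comparing them. It might want the largest, the median, or the failure time of a network whose links fail at the measured times. No sensor knows whether its reading will be chosen. It does know which values are likely to be chosen, and it can place its quantizer points accordingly.

Misra, Goyal, and Varshney [1] found the best placement at high resolution in their theory of distributed functional scalar quantization (DFSQ). Their principal examples are the maximum and the median. For both, the gain over ordinary quantization grows polynomially with $n$ under a fixed-rate constraint and exponentially under an entropy constraint. This paper asks how much of that gain is forced by the act of selecting one reading out of many.

### A. Summary of Main Contributions

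We work with independent uniform sources and the high-resolution distortions of [1]. Let $J$ be the index of the selected source. Call the function *$m$-fair* if no value of $J$ has probability above $1/m$. Call it *$m$-anonymous* if this remains true after the selected value is revealed. A function that is invariant under a transitive group of permutations of its $n$ arguments is $n$-anonymous. We determine the least gains as $n$ or $m$ grows:

| Class of selection functions | Least fixed-rate gain | Least variable-rate gain |
|---|---|---|
| $n$ sources, no other condition | $\Theta(1)$ | $\Theta(1)$ |
| $m$-fair, any number of sources | $\Theta(\ln^2 m)$ | $m^{\Theta(1)}$ |
| $m$-anonymous, any number of sources | $\Theta(\ln^2 m)$ | $\exp\{\frac1{12}\ln^3 m-\Theta(\ln^2 m\,\ln\ln m)\}$ |

The last entry is the main result. It shows that symmetry always forces a superpolynomial variable-rate gain, but does not force an exponential one. At the other extreme, among selection functions whose sources all have the same sensitivity profile, the maximum has the greatest gain of both kinds.

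### B. Related Work

The theory of [1] has been extended to simpler decoders [2] and to communicating sensors [3]. Quantization for the maximum and its index is studied in [4]. We know of no earlier work on the least gain over a class of selection functions.

Selection functions are the stack filters of signal processing [5] and the system lifetimes of reliability theory. In the latter language, the squared sensitivity profile of [1] is Birnbaum's importance [6]. Its integral is the Barlow–Proschan importance [7], which is also a Shapley value.

This connects the gains with sharp thresholds. Thresholds of symmetric families have width $O(1/\ln n)$ [9], [10]. Kalai [11] showed that small Shapley values suffice for a sharp threshold, and Kalai and Lifshitz [12] obtained the logarithmic width under that hypothesis. Our lower bounds for fair functions are applications of this circle of ideas.

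The anonymous case depends on the far tails of the threshold. The closest earlier results concern the $p$-biased measure $\mu_p(\mathcal A)$ of an intersecting family. For small $p$, Ellis, Kalai, and Narayanan [13] bound $-\ln\mu_p(\mathcal A)$ below by order $\ln n/(p\ln(1/p))$ under symmetry. Kupavskii and Zakharov [14] and Keller, Lifshitz, and Marcus [15] obtain order $1/p$ under regularity conditions. Integrated over $n^{-1/2}\le p\le 1/4$, these bounds give at most order $\ln n\ln\ln n$, whereas we need $\frac1{12}\ln^3 n$. Theorem 6 compares a family with its dual at two different biases. It assumes no symmetry, and its bounds do not involve the number of sources.

Its proof uses the spread approximation procedure of [14], the spread lemma and fragment idea of [16], [17], and Talagrand's inductive method for concentration [18]. Our extremal function is built from the longest-run family studied in [13].

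### C. Structure of Paper

Section II defines the gains and relates them to the distribution of the selected value. Sections III and IV give the lower bounds for fair and anonymous functions. Section V constructs matching examples, and Section VI concludes. The tail inequality is proved in the Appendix.

## II. Selection Functions

### A. Definitions

Write $[n]=\{1,\dots,n\}$. A *$p$-random* subset of a finite set contains each element independently with probability $p$. Its law is denoted $\mu_p$. A family of sets is *increasing* if it is closed under taking supersets. All implied constants are absolute.

**Definition 1.** A *selection function* is a function on $[0,1]^n$ of the form
$$g(x_1^n)=\min_{S\in\mathcal A}\ \max_{j\in S}x_j,$$
where $\mathcal A$ is an increasing family of subsets of $[n]$ with $\emptyset\notin\mathcal A$ and $[n]\in\mathcal A$. We require that $g$ depend on every variable.

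Thus $g(x_1^n)\le p$ exactly when $\{j:x_j\le p\}\in\mathcal A$. By distributivity, every composition of maxima and minima has this form.

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$. Almost surely there is a unique index $J$ with $g(X_1^n)=X_J$. The selected value has the polynomial distribution function
$$F(p)=\mu_p(\mathcal A),$$
and we write $\varphi=F'$ for its density.

The *dual* of $g$ is $1-g(1-x_1,\dots,1-x_n)$. It is the selection function of the family
$$\mathcal B=\{S:[n]\setminus S\notin\mathcal A\}.$$
We have $\mu_q(\mathcal B)=1-F(1-q)$. Since $\mathcal A$ is increasing, every member of $\mathcal A$ meets every member of $\mathcal B$.

### B. Problem Statement

The $j$th functional sensitivity profile $\gamma_j$ is defined by
$$\gamma_j^2(p)=\mathbf E\big[\,|\partial g/\partial x_j|^2\mid X_j=p\,\big].$$
Let the sum rate be $n\bar R$. With optimal companders and optimal rate allocation, the high-resolution mean-squared errors at fixed and variable rate are [1, Sec. IV]
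$$D_{\rm fr}^{\rm HR}=\frac n{12}\Big(\prod_{j=1}^n\|\gamma_j^2\|_{1/3}\Big)^{1/n}2^{-2\bar R},\qquad
D_{\rm vr}^{\rm HR}=\frac n{12}\exp\Big(\frac1n\sum_{j=1}^n\int_0^1\ln\gamma_j^2\Big)2^{-2\bar R},$$
where $\|u\|_{1/3}=(\int_0^1u^{1/3})^3$.

Ordinary design uses a uniform quantizer of rate $\bar R$ for every source. Its high-resolution distortion is $\frac1{12}2^{-2\bar R}\sum_j\int_0^1\gamma_j^2$, which equals $\frac1{12}2^{-2\bar R}$ by Lemma 1 below. The *gains* are the ratios of this distortion to the optimized ones:
$$G_{\rm fr}=\frac1n\Big(\prod_{j=1}^n\|\gamma_j^2\|_{1/3}\Big)^{-1/n},\qquad
\ln G_{\rm vr}=-\frac1n\sum_{j=1}^n\int_0^1\ln(n\gamma_j^2).\tag{1}$$
They describe the limit $\bar R\to\infty$ for a fixed function. We seek their infima over classes of functions.

### C. The Sensitivity Profiles

The following identities are standard in reliability theory [6], [7].

**Lemma 1.** If $Z$ is a $p$-random subset of $[n]\setminus\{j\}$, then
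$$\gamma_j^2(p)=\mathbf P\big(Z\notin\mathcal A,\ Z\cup\{j\}\in\mathcal A\big).\tag{2}$$
Moreover, $\varphi=\sum_j\gamma_j^2$, and for $0<p<1$,
$$\mathbf P(J=j)=\int_0^1\gamma_j^2,\qquad \mathbf P\big(J=j\mid g(X_1^n)=p\big)=\frac{\gamma_j^2(p)}{\varphi(p)}.$$

*Proof:* Near a point with distinct coordinates, $g$ coincides with the selected coordinate. Hence $\partial g/\partial x_j$ is almost surely the indicator of $\{J=j\}$. This event occurs exactly when $Z=\{i:X_i<X_j\}$ lies outside $\mathcal A$ and $Z\cup\{j\}$ lies in $\mathcal A$. Given $X_j=p$, the set $Z$ is $p$-random, which proves (2). It also follows that $\mathbf P(J=j,\ g(X_1^n)\in dp)=\gamma_j^2(p)\,dp$, which gives the other claims. ∎

Because $g$ depends on $x_j$, the event in (2) contains at least one set. Thus $\gamma_j^2(p)\ge p^i(1-p)^{n-1-i}$ for some $i$, and
$$-\int_0^1\ln\gamma_j^2\le n-1.\tag{3}$$
In particular, the gains are finite.

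**Definition 2.** A selection function is *$m$-fair* if $\int_0^1\gamma_j^2\le1/m$ for every $j$. It is *$m$-anonymous* if $\gamma_j^2(p)\le\varphi(p)/m$ for every $j$ and $p$.

Anonymity implies fairness. Both properties pass to the dual, whose profiles are $\gamma_j(1-p)$. If all $n$ profiles are equal, as they are under transitive symmetry, then $g$ is $n$-anonymous.

**Lemma 2.** Every selection function satisfies $1\le G_{\rm fr}\le G_{\rm vr}$ and
$$G_{\rm fr}\ge\Big(\int_0^1\varphi^{1/3}\Big)^{-3},\qquad \ln G_{\rm vr}\ge-\int_0^1\ln\varphi.\tag{4}$$
Equality holds in (4) when all profiles are equal.

*Proof:* By the arithmetic–geometric mean inequality and concavity,
$$\Big(\prod_j\int_0^1\gamma_j^{2/3}\Big)^{1/n}\le\int_0^1\frac1n\sum_j\gamma_j^{2/3}\le\int_0^1(\varphi/n)^{1/3}.$$
Similarly, $\frac1n\sum_j\ln(n\gamma_j^2)\le\ln\varphi$. These give (4) and the equality statement. Jensen's inequality gives $\int\varphi^{1/3}\le1$ and $\ln\|\gamma_j^2\|_{1/3}\ge\int\ln\gamma_j^2$, which prove $1\le G_{\rm fr}\le G_{\rm vr}$. ∎

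### D. The Greatest Gains

We first record that the maximum, analyzed in [1], is the most favorable case.

**Theorem 3.** If a selection function of $n$ sources has equal profiles, then
$$G_{\rm fr}\le\frac{(n+2)^3}{27n},\qquad G_{\rm vr}\le\frac{e^{n-1}}n.$$
The maximum attains both bounds.

*Proof:* The rank of the selected source depends only on the ordering of the sources, and this ordering is independent of the order statistics. Hence, as in [8], $\varphi$ is a mixture of the densities
$$\varphi_k(p)=n\binom{n-1}kp^k(1-p)^{n-1-k},\qquad 0\le k\le n-1.$$
Both $\int\varphi^{1/3}$ and $\int\ln\varphi$ are concave in $\varphi$. By Lemma 2, it suffices to minimize them over the $\varphi_k$.

First, $\int\ln\varphi_k=\ln n+\ln\binom{n-1}k-(n-1)$, which is least at $k=0$ and $k=n-1$.

Second, up to a term independent of $k$, we have $3\ln\int\varphi_k^{1/3}=u(k)+u(n-1-k)$, where $u(s)=3\ln\Gamma(s/3+1)-\ln\Gamma(s+1)$. Now
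$$u''(s)=\sum_{i\ge1}\frac3{(s+3i)^2}-\sum_{i\ge1}\frac1{(s+i)^2}<0,$$
as one sees by grouping the second series in threes. The minimum is therefore again at $k=0$ and $k=n-1$. The density $\varphi_{n-1}(p)=np^{n-1}$ belongs to the maximum and gives the stated values. ∎

## III. Fair Selection Functions

We use Talagrand's influence inequality [10, Cor. 1.2] in the following form. There is an absolute constant $c_0>0$ such that, for every increasing family and every $0<p<1$, the quantities (2) satisfy
$$\sum_j\gamma_j^2(p)\ge c_0F(p)(1-F(p))\ln\frac1{\max_j\gamma_j^2(p)}.\tag{5}$$
Fairness bounds the integral of each profile. To apply (5), we must bound their pointwise maximum.

**Lemma 4.** If $g$ is $m$-fair, then $\int_0^1\max_j\gamma_j^2\le3/\sqrt m$.

*Proof:* With $Z$ as in (2), let $F_j^+(p)=\mathbf P(Z\cup\{j\}\in\mathcal A)$ and $F_j^-(p)=\mathbf P(Z\in\mathcal A)$. Extend these functions and $F$ by $0$ for $p<0$ and by $1$ for $p>1$, and extend $\gamma_j$ by $0$. Then $F_j^\pm$ are nondecreasing, $F_j^-\le F\le F_j^+$, and $\gamma_j^2=F_j^+-F_j^-$. For $0<s<\delta$,
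$$\gamma_j^2(p)\le F_j^+(p+s)-F_j^-(p-s)\le\gamma_j^2(p+s)+\gamma_j^2(p-s)+F(p+\delta)-F(p-\delta).$$
Averaging over $s$ gives
$$\gamma_j^2(p)\le\frac1{m\delta}+F(p+\delta)-F(p-\delta).$$
The right side does not depend on $j$, and its integral over $[0,1]$ is at most $1/(m\delta)+2\delta$. Take $\delta=m^{-1/2}$. ∎

**Theorem 5.** There is an absolute $c>0$ such that, for all sufficiently large $m$, every $m$-fair selection function has $G_{\rm fr}\ge c\ln^2m$ and $G_{\rm vr}\ge m^c$.

*Proof:* Let $L=\ln m$ and $E=\{p:\max_j\gamma_j^2(p)>m^{-1/4}\}$. By Lemma 4, $E$ has measure $|E|\le3m^{-1/4}$. Outside $E$, inequality (5) gives $\varphi\ge c_1LF(1-F)$ with $c_1=c_0/4$.

Use Hölder's inequality on $E$, and write $\varphi^{1/3}=\varphi\cdot\varphi^{-2/3}$ elsewhere:
$$\int_0^1\varphi^{1/3}\le|E|^{2/3}+(c_1L)^{-2/3}\int_0^1\frac{du}{(u(1-u))^{2/3}}=O(L^{-2/3}).$$
The fixed-rate bound follows from (4).

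For the variable-rate bound, pass to the dual if necessary so that $F(1/2)\le1/2$. The increasing function $\ln(F/(1-F))$ has derivative at least $c_1L$ outside $E$. Once $|E|\le1/8$, this gives $F(1/4)\le e^{-c_1L/8}$. Jensen's inequality on $[0,1/4]$ and on $[1/4,1]$ yields
$$-\int_0^1\ln\varphi\ge-\tfrac14\ln\big(4F(1/4)\big)-\tfrac34\ln\tfrac43\ge\frac{c_1L}{32}-1.$$
Apply (4) again. ∎

## IV. Anonymous Selection Functions

### A. The Tails of the Selected Value

Define the tail exponents
$$a(p)=-\ln F(p)=-\ln\mu_p(\mathcal A),\qquad b(q)=-\ln(1-F(1-q))=-\ln\mu_q(\mathcal B).$$
Either one can be nearly zero, as the minimum and the maximum show. Anonymity prevents them from being small together.

**Theorem 6.** There is an absolute constant $m_0$ with the following property. Let $g$ be an $m$-anonymous selection function of any number of sources, with $m\ge m_0$, and let $L=\ln m$. Suppose that $0<p,q<L^{-2}$ and
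$$H(p,q):=\ln\frac{mpq}{L^4}>0.$$
Then at least one of the following holds:
$$a(p)\ge\frac{H(p,q)}q\ln\frac1{pL^2},\qquad b(q)\ge\frac{H(p,q)}p\ln\frac1{qL^2}.\tag{6}$$

*Proof:* See the Appendix. ∎

The idea is as follows. A typical member of $\mathcal A$ consists of a core of at most about $a(p)/\ln(1/p)$ elements and a diffuse remainder. The same holds for $\mathcal B$, and the two remainders can be chosen disjoint. Anonymity implies that a typical member of $\mathcal A$ stays in $\mathcal A$ after any prescribed set of about $H/p$ elements is deleted. If both inequalities in (6) failed, each member could give up the other's core, leaving disjoint members of $\mathcal A$ and $\mathcal B$.

### B. The Variable-Rate Gain

Using Theorem 6 only at $p=q$ would lose a factor of two in the exponent of the gain. We recover this factor by integrating over pairs $(p,q)$.

**Theorem 7.** Let $m$ be sufficiently large and $L=\ln m$. Every $m$-anonymous selection function satisfies
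$$\ln G_{\rm vr}\ge\frac{(L-11\ln L)^3}{12}-O(L^2).$$

*Proof:* We first pass from the density to the tails. Put $\sigma(p)=p\varphi(p)/F(p)=-pa'(p)$. Since $\ln\sigma\le\sigma/L+\ln L$,
$$-\ln\varphi=a-\ln\sigma+\ln p\ge a-\sigma/L-\ln L+\ln p.$$
Because $F$ is a nonzero polynomial, $pa(p)\to0$ as $p\to0$. Integration by parts therefore gives $\int_0^{1/2}\sigma\le\int_0^{1/2}a$. Integrate the last display over $[0,1/2]$, do the same for the dual, and use (4):
$$\ln G_{\rm vr}\ge\Big(1-\frac1L\Big)\int_0^{1/2}(a+b)-\ln L-2.\tag{7}$$

Next set
$$r_0=L^{7/2}m^{-1/2},\qquad r_1=L^{-2},\qquad \psi(r)=2\ln\frac r{r_0}\,\ln\frac{r_1}r.$$
Let $\Omega$ be the set of pairs $(p,q)$ for which $r=\max(p,q)$ lies in $(r_0,r_1)$ and $\min(p,q)\ge r/L$. Give such a pair the weight $w(p,q)=\psi(r)/r^2$. Theorem 6 applies throughout $\Omega$. Hence $\Omega=\Omega_a\cup\Omega_b$, where the first inequality of (6) holds on $\Omega_a$ and the second holds on $\Omega_b$.

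Suppose that $(p,q)\in\Omega_a$ and $(p,q')\in\Omega$, and let $r'=\max(p,q')$. Then $r'/L\le p\le r'$ and $q\ge p/L\ge r'/L^2$. It follows that
$$H(p,q)\ge2\ln\frac{r'}{r_0},\qquad \ln\frac1{pL^2}\ge\ln\frac{r_1}{r'}.$$
Since $r'\ge q'$,
$$\int_{\{q'\ge q:\ (p,q')\in\Omega\}}w(p,q')\,dq'\le H(p,q)\ln\frac1{pL^2}\int_q^\infty\frac{dq'}{q'^2}\le a(p).$$
Let $q$ approach the infimum of the section of $\Omega_a$ at $p$. This shows that the whole section has weight at most $a(p)$. Therefore $\iint_{\Omega_a}w\le\int_0^{1/2}a$, and symmetrically $\iint_{\Omega_b}w\le\int_0^{1/2}b$.

With $\Delta=\ln(r_1/r_0)=(L-11\ln L)/2$, we conclude that
$$\int_0^{1/2}(a+b)\ge\iint_\Omega w=2\Big(1-\frac1L\Big)\int_{r_0}^{r_1}\psi(r)\frac{dr}r=\Big(1-\frac1L\Big)\frac{2\Delta^3}3.$$
Substituting in (7) completes the proof. ∎

## V. Examples

Three examples show that the lower bounds cannot be improved in order and that their hypotheses are needed. In each, $n$ is sufficiently large.

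**Example 1 (Longest run).** Place the sources on a cycle. A *window* is a set of cyclically consecutive indices, and $\operatorname{run}(S)$ is the length of the longest window contained in $S$. Following [13], let
$$\mathcal A=\{S:\operatorname{run}(S)>\operatorname{run}(S^c)\}.$$
Its selection function is
$$g(x_1^n)=\min_{1\le\ell\le n}\max\Big\{\min_{|I|=\ell}\max_{j\in I}x_j,\ \max_{|I|=\ell}\min_{j\in I}x_j\Big\},$$
where $I$ ranges over windows. By cyclic symmetry, $g$ is $n$-anonymous and equality holds in (4). With $L=\ln n$, we show that
$$\ln G_{\rm vr}\le\frac{(L-\ln L)^3}{12}+O(L^2),\qquad G_{\rm fr}=O(L^2).\tag{8}$$

*Variable rate.* The Efron–Stein inequality gives $F(1-F)\le p(1-p)\sum_j\gamma_j^2\le\varphi$. Also $\mathcal A\subset\mathcal B$, so $b\le a$. Hence
$$\ln G_{\rm vr}\le2\int_0^1a.$$

Let $p_0=\sqrt{L/n}$. For $p\ge p_0$, put
$$d=\lceil1/p\rceil,\qquad k=\Big\lceil\frac{\ln(2np^2/L)}p\Big\rceil,\qquad \ell=k+d.$$
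Then $\ell\le(2\ln(p/p_0)+4)/p\le n$ and $(1-p)^k\le L/(2np^2)\le1/2$.

Mark the indices $1,1+d,1+2d,\dots$ in $[n]$. There are at most $2np$ marks, and every window of length $\ell$ contains a window of length $k$ that starts at a mark. A set therefore belongs to $\mathcal A$ if it contains one fixed window of length $\ell$ and meets each window of length $k$ that starts at a mark. These events are increasing, so they are positively correlated by Harris's inequality [19]:
$$F(p)\ge p^\ell\big(1-(1-p)^k\big)^{2np}.$$
Consequently,
$$a(p)\le\frac{(2\ln(p/p_0)+4)\ln(1/p)+2L}p.$$
With $\Delta_0=\ln(1/p_0)=(L-\ln L)/2$, this integrates to
$$\int_{p_0}^1a\le\frac{\Delta_0^3}3+2\Delta_0^2+2L\Delta_0.$$

For $p<p_0$, take marks with spacing $\lceil\sqrt n\rceil$ together with one window of that length. This is a member of $\mathcal A$ with at most $3\sqrt n$ elements. Thus $a(p)\le3\sqrt n\ln(1/p)$, and $\int_0^{p_0}a=O(L^{3/2})$. The first bound in (8) follows.

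*Fixed rate.* If adding $j$ moves a set into $\mathcal A$, it either lengthens the longest run of the set or shortens the longest run of its complement. For any $S$, at most $\operatorname{run}(S)$ elements have the property that deleting them shortens the longest run. For a $p$-random $Z\subset[n]$, Lemma 1 therefore gives
$$\varphi(p)\le\frac{\mathbf E[\operatorname{run}(Z)]}p+\frac{\mathbf E[\operatorname{run}(Z^c)]}{1-p}.$$
When $1/2\le p\le2/3$, each run length is at least $\ell$ with probability at most $n(2/3)^\ell$. Hence $\varphi=O(L)$ on this interval.

Since $\mathcal A\subset\mathcal B$, we have $F(1/2)\le1/2$. Taking $\ell=\lceil L\rceil$ and using disjoint windows,
$$1-F(2/3)\le n3^{-\ell}+\big(1-(2/3)^\ell\big)^{\lfloor n/\ell\rfloor}\to0.$$
So $\varphi$ has mass at least $1/3$ on an interval where it is $O(L)$. This gives $\int\varphi^{1/3}\ge cL^{-2/3}$ for an absolute $c>0$, which is the second bound in (8). □

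**Example 2 (Weighted order statistic).** Let $s=\lceil\log_2n\rceil$ and assign weights to the sources as follows.

- Group $0$ has eight sources of weight $2^s$.
- For $1\le k\le s$, group $k$ has $k^2+1$ sources of weight $2^{s-k}$.
- The remaining sources form the *bulk* and have weight $1$. They are more than half of all sources.

Let $g_w$ be the selection function of the family of sets with weight at least $8\cdot2^s$.

Fix any $j$, and let $Z$ be a $p$-random subset of $[n]\setminus\{j\}$. By (2), $\gamma_j^2(p)$ is at least the probability that $Z$ has weight exactly $8\cdot2^s-1$. Reveal $Z$ in stages, and call the weight still needed the *deficit*. After the bulk is revealed, the deficit lies in $[7\cdot2^s,8\cdot2^s)$.

Now reveal groups $s,s-1,\dots,1$. Suppose the deficit is divisible by $2^{s-k}$ before group $k$. It is divisible by $2^{s-k+1}$ afterward if the number of sources taken from that group has the right parity. At least $k^2$ sources are available, so this has probability at least $\frac12(1-|1-2p|^{k^2})$.

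Groups $1,\dots,s$ have total weight below $7\cdot2^s$. If all the parities are right, the deficit is therefore $i2^s$ with $1\le i\le7$. Group $0$ supplies exactly this with probability at least $\min(p,1-p)^8$. Hence
$$\gamma_j^2(p)\ge\frac1{2n}\min(p,1-p)^8\prod_{k\ge1}\big(1-|1-2p|^{k^2}\big).$$
Expanding the logarithm gives $-\int_0^1\ln(1-|1-2p|^{k^2})\,dp\le\pi^2/(6k^2)$. Thus, for every $j$,
$$-\int_0^1\ln(n\gamma_j^2)\le\ln2+8(1+\ln2)+(\pi^2/6)^2<17.\tag{9}$$
So $G_{\rm fr}\le G_{\rm vr}<e^{17}$, however many sources there are. □

**Example 3 (Median with a rare override).** Let $n=2m+1$ and $k=\lceil3\ln n\rceil$. Use $N=n+2k$ sources, denoted $x_1^n$, $y_1^k$, and $z_1^k$. Put
$$M=\operatorname{median}(x_1^n),\qquad u=\max_iy_i,\qquad v=\min_iz_i.$$
With $g_w=g_w(x_1^n)$ from Example 2, define
$$g=\min\{\max(M,g_w),\ \max(M,v),\ \max(g_w,u)\}.$$

If $v\le M\le u$, then $g=M$. By Hoeffding's inequality, this condition fails with probability at most $2(2/3)^k+2e^{-n/18}\le1/n$. Each source is therefore selected with probability at most $2/n$, so $g$ is $m$-fair.

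If $u\le p<v$, then $g\le p$ exactly when $g_w\le p$. By (2), the squared profile of $x_j$ is at least $p^k(1-p)^k$ times its squared profile for $g_w$. By (9), it satisfies $-\int\ln(N\gamma_j^2)\le2k+17$.

Setting $x_j=0$ on group $0$ and $x_j=1$ elsewhere gives $g=u$. Setting $x_j=0$ on the bulk and $x_j=1$ elsewhere gives $g=v$. So $g$ depends on all $2k$ additional sources. By (3), each of them satisfies $-\int\ln(N\gamma_j^2)\le N$. Averaging as in (1),
$$\ln G_{\rm vr}\le4k+17=12\ln m+O(1).$$
Thus fairness cannot replace anonymity in Theorem 7. □

Example 2 and Lemma 2 give the first row of the table in Section I. The remaining rows are as follows.

**Corollary 8.** Let $m\to\infty$ through the integers, let $L=\ln m$, and take infima over selection functions of any number of independent uniform sources.

1. Over $m$-anonymous functions,
$$\frac{(L-11\ln L)^3}{12}-O(L^2)\le\inf\ln G_{\rm vr}\le\frac{(L-\ln L)^3}{12}+O(L^2).$$
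2. Over $m$-fair functions, $\inf\ln G_{\rm vr}=\Theta(L)$.
3. Over either class, $\inf G_{\rm fr}=\Theta(L^2)$.

Statements 1 and 3 also hold over the transitively symmetric selection functions of exactly $m$ sources.

*Proof:* The lower bounds are Theorems 5 and 7. The upper bounds are Example 1 with $n=m$, and Example 3. ∎

## VI. Summary

For selection functions of independent uniform sources, the guaranteed benefit of functional quantization is governed by how hard it is to guess which source is selected. The two rate constraints respond differently to this uncertainty.

1. At fixed rate, fairness and anonymity give the same order of guarantee. The least saving is $\log_2\ln m+O(1)$ bits per source.
2. At variable rate, the least saving is $\Theta(\ln m)$ bits per source under fairness. Under anonymity it is $(1+o(1))\ln^3m/(24\ln2)$ bits per source.

These are high-resolution statements, and we have not bounded the rate at which they take effect. We have also not determined the leading constant of the least fixed-rate gain, or the exponent of the least variable-rate gain for fair functions.

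## Appendix: Proof of Theorem 6

A random set $Z$ is *$\theta$-spread* if $\mathbf P(V\subset Z)\le\theta^{|V|}$ for every set $V$. Taking a subset of $Z$ preserves this property. Conditioning on an event of probability at least $1/2$ gives a $2\theta$-spread set. We use the following published result.

**Lemma 9 (Spread lemma [16], [17]).** There is an absolute constant $K$ with the following property. Suppose a $\theta$-spread random subset of a finite set always has at most $\ell$ elements, where $\ell\ge2$. If $K\theta\ln\ell\le w\le1$, then a $w$-random set contains a member of its support with probability at least $1/2$.

Applying Lemma 9 with $\ell=n$ would make our bounds depend on the number of sources. The next two lemmas replace the size of the sets by the logarithm of their inverse probability. The first is a one-sided concentration inequality of the kind proved in [18].

**Lemma 10.** Let $\mathcal V$ be a nonempty increasing family of subsets of a finite set, and put $d(W,\mathcal V)=\min_{Z\in\mathcal V}|Z\setminus W|$. If $\alpha\le1/3$ and $W$ is $\beta$-random with $\beta\ge2/3$, then
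$$\mu_\alpha(\mathcal V)\,\mathbf E\big[2^{d(W,\mathcal V)}\big]\le1.$$

*Proof:* By monotonicity we may take $\alpha=1/3$ and $\beta=2/3$. We use induction on the size of the ground set, the empty case being trivial.

Fix an element $i$. Let $\mathcal V_0\subset\mathcal V_1$ be the sections of $\mathcal V$ with $i$ absent and present. Let $v_0\le v_1$ be their measures, and put $s=v_0/v_1$ and $W'=W\setminus\{i\}$.

If $i\in W$, then $d(W,\mathcal V)\le d(W',\mathcal V_1)$. Otherwise $d(W,\mathcal V)$ is at most $1+d(W',\mathcal V_1)$, and also at most $d(W',\mathcal V_0)$ when $\mathcal V_0$ is nonempty. By induction, the product in the lemma is at most
$$\frac{1+2s}3\cdot\frac{2+\min(2,1/s)}3.$$
For $s\le1/2$ this is at most $8/9$. For $1/2\le s\le1$ it equals $(1+2s)^2/(9s)$, which is at most $1$ because $(4s-1)(s-1)\le0$. ∎

**Lemma 11.** There is an absolute $c_2>0$ with the following property. Let $0<p\le1/12$ and $t\ge0$, and let $\mathcal C$ be a family with $\mu_p(\mathcal C)\ge e^{-t}$. Suppose that $\mu_p(\cdot\mid\mathcal C)$ is $\theta$-spread with $\theta\le c_2/\ln(t+2)$. Then a $\frac12$-random set contains a member of $\mathcal C$ with probability greater than $1/2$.

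*Proof:* Let $\mathcal U$ be the family of supersets of members of $\mathcal C$, and let $\ell=\lceil3t\rceil+6$. Call a pair $(Z,W)$ *good* if there is a set $E\subset Z$ with $|E|\le\ell$ and $W\cup E\in\mathcal U$.

Let $Z$ be $p$-random and $W$ be $\frac14$-random, independently, and let $Y=Z\cup W$. Given $Y$, the set $Z$ is an $\alpha$-random subset of $Y$ and $W$ is a $\beta$-random subset of $Y$, where
$$\alpha=\frac{4p}{1+3p}\le\frac13,\qquad \beta=\frac1{1+3p}\ge\frac23.$$
Let $\mathcal U_Y$ consist of the members of $\mathcal U$ contained in $Y$. If it is nonempty, Lemma 10 and Markov's inequality give
$$\mathbf P(Z\in\mathcal U_Y\mid Y)\;\mathbf P\big(d(W,\mathcal U_Y)>\ell\mid Y\big)\le2^{-\ell}.$$
One of these two factors is at most $2^{-\ell/2}$, and so is the conditional probability that both events occur.

If $Z\in\mathcal C$ and the pair is not good, then both events occur, because $Y\setminus W\subset Z$. Hence
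$$\mathbf P\big((Z,W)\text{ is not good}\mid Z\in\mathcal C\big)\le e^t2^{-\ell/2}\le\tfrac18.$$

Conditioning on $Z\in\mathcal C$ leaves $W$ independent of $Z$ and $\frac14$-random. So, with probability at least $3/4$ over $W$, the good choices of $Z$ have mass at least $1/2$ under $\mu_p(\cdot\mid\mathcal C)$.

Fix such a $W$. Draw $Z$ from $\mu_p(\cdot\mid\mathcal C)$ conditioned on being good, and choose a corresponding set $E\subset Z$. This random set is $2\theta$-spread and has at most $\ell$ elements. Since $\ln\ell\le3\ln(t+2)$, the choice $c_2=1/(48K)$ ensures $2K\theta\ln\ell\le1/8$.

Let $W_1$ and $W_2$ be further independent $\frac18$-random sets. By Lemma 9, with probability at least $3/4$ one of them contains a possible value of $E$. Thus $W\cup W_1\cup W_2\in\mathcal U$ with probability at least $9/16$. This union is $w$-random for some $w\le1/2$, and $\mathcal U$ is increasing. ∎

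The next lemma is the spread approximation procedure of [14], written for $\mu_p$.

**Lemma 12.** Let $0<p<\rho<1$. There are disjoint subfamilies $\mathcal C_i\subset\mathcal A$, of total measure at least $F(p)/2$, and sets $S_i$ (their *cores*) such that:

1. every member of $\mathcal C_i$ contains $S_i$;
2. if $Z$ has law $\mu_p(\cdot\mid\mathcal C_i)$, then $Z\setminus S_i$ is $\rho$-spread;
3. $\mu_p(\mathcal C_i)\ge\rho^{|S_i|}F(p)/2$ and $|S_i|\le(a(p)+\ln2)/\ln(\rho/p)$.

*Proof:* Start with $\mathcal R=\mathcal A$. While $\mu_p(\mathcal R)>F(p)/2$, choose $S$ to maximize
$$\rho^{-|S|}\mu_p(\{Z\in\mathcal R:Z\supset S\}).$$
Record $\mathcal C=\{Z\in\mathcal R:Z\supset S\}$ with core $S$, and remove it from $\mathcal R$.

Comparing $S$ with $S\cup V$, for $V$ disjoint from $S$, gives property 2. Comparing $S$ with $\emptyset$ gives the first part of property 3. In particular $\mathcal C$ is nonempty, so the procedure ends. The second part follows from $\mu_p(\mathcal C)\le p^{|S|}$. ∎

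The sensitivity profiles enter through one more estimate.

**Lemma 13.** If $Z$ is a $p$-random subset of $[n]$, then for every fixed set $T$,
$$\mathbf P(Z\in\mathcal A,\ Z\setminus T\notin\mathcal A)\le(1-p)^{-|T|}\max_j\gamma_j^2(p).$$

*Proof:* List $T$ as $j_1,j_2,\dots$, and let $T_k=\{j_1,\dots,j_k\}$. The event in question is the union of the events
$$E_k=\{Z\setminus T_{k-1}\in\mathcal A,\ Z\setminus T_k\notin\mathcal A\},\qquad 1\le k\le|T|.$$
The event $E_k$ is independent of $Z\cap T_{k-1}$. If it occurs and $Z\cap T_{k-1}=\emptyset$, then $Z\in\mathcal A$ and $Z\setminus\{j_k\}\notin\mathcal A$. By (2),
$$(1-p)^{k-1}\mathbf P(E_k)\le p\,\gamma_{j_k}^2(p).$$
Summing the geometric series proves the lemma. ∎

*Proof of Theorem 6:* Write $H=H(p,q)$, and suppose that both inequalities in (6) fail. The hypotheses give $p,q>L^4/m$ and $H\le L$. Therefore
$$a(p)<L^2/q\le m,\qquad b(q)<L^2/p\le m.$$
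Throughout, $m$ exceeds a sufficiently large absolute constant.

*Step 1: Adjusting the biases.* We have
$$\int_p^{pe^{1/L}}\frac{u\varphi(u)}{F(u)}\,\frac{du}u\le a(p).$$
So some $p'\in[p,pe^{1/L}]$ satisfies $p'\varphi(p')/F(p')\le La(p)$. By anonymity,
$$\max_j\gamma_j^2(p')\le\frac{L^3}{mpq}F(p')=\frac{e^{-H}}LF(p').\tag{10}$$
Also $a(p')\le a(p)$ and $p'\le2/L^2\le1/12$, and
$$-\ln(1-p')\le p'(1+p')\le p(1+3/L).\tag{11}$$
Choose $q'$ in the same way for the dual family $\mathcal B$.

*Step 2: Extracting cores.* Apply Lemma 12 to $\mathcal A$ at bias $p'$ with $\rho=L^{-3/2}$, obtaining families $\mathcal C_i$ with cores $S_i$. Put $\lambda=\ln(1/(pL^2))>0$. Then $\ln(\rho/p')\ge\lambda+1$, and so
$$|S_i|\le\frac{H\lambda/q+\ln2}{\lambda+1}\le\frac Hq+1.$$
Likewise, $\mathcal B$ at bias $q'$ yields families $\mathcal D_l$ with cores $T_l$ satisfying $|T_l|\le H/p+1$.

*Step 3: Deleting the opposite core.* By (11),
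$$(1-p')^{-|T_l|}\le e^{(H+p)(1+3/L)}\le e^{H+4}.$$
Lemma 13 and (10) now give, for every $l$,
$$\mu_{p'}(\{Z\in\mathcal A:Z\setminus T_l\notin\mathcal A\})\le\frac{e^4}LF(p')\le\frac{F(p')}8.$$
The corresponding bound holds for $\mathcal B$ and every $S_i$.

Choose $i$ and $l$ independently, with probabilities proportional to $\mu_{p'}(\mathcal C_i)$ and $\mu_{q'}(\mathcal D_l)$. The subfamilies cover at least half the measure of $\mathcal A$ and of $\mathcal B$. Hence each of
$$\mu_{p'}(Z\setminus T_l\notin\mathcal A\mid Z\in\mathcal C_i),\qquad \mu_{q'}(Y\setminus S_i\notin\mathcal B\mid Y\in\mathcal D_l)$$
has expectation at most $1/4$. Fix $i$ and $l$ for which their sum is at most $1/2$, and write $S=S_i$ and $T=T_l$.

*Step 4: Separating the remainders.* On the ground set $[n]\setminus S$, consider
$$\mathcal C=\{Z\setminus S:\ Z\in\mathcal C_i,\ Z\setminus T\in\mathcal A\}.$$
By Step 3 and Lemma 12, the law $\mu_{p'}(\cdot\mid\mathcal C)$ is $2\rho$-spread, and
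$$\mu_{p'}(\mathcal C)\ge\frac{\mu_{p'}(\mathcal C_i)}{2(p')^{|S|}}\ge\frac{F(p')}4\ge e^{-m-2}.$$
Since $2L^{-3/2}\le c_2/\ln(m+4)$, Lemma 11 applies with $t=m+2$. A $\frac12$-random set $W\subset[n]$ therefore contains a member of $\mathcal C$ with probability greater than $1/2$.

By the same argument, with probability greater than $1/2$ the complement of $W$ contains $Y\setminus T$ for some $Y\in\mathcal D_l$ with $Y\setminus S\in\mathcal B$.

Some $W$ has both properties. For the corresponding $Z$ and $Y$, we have $Z\setminus T\in\mathcal A$ and $Y\setminus S\in\mathcal B$, while
$$(Z\setminus T)\cap(Y\setminus S)=(Z\setminus S)\cap(Y\setminus T)\subset W\cap W^c=\emptyset.$$
This is impossible, because every member of $\mathcal A$ meets every member of $\mathcal B$. ∎
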